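\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\oa}{\overline a}
\newcommand{\F}{\mathcal F}
\newcommand{\Sd}{\mathcal S_\delta}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Mediated Trust: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-lived seller with hidden effort and publicly observed binary output faces
short-lived buyers. \citet{vong} shows that private mediation sustains every interior
feasible and individually rational payoff vector once the seller is patient enough.
I give a shorter proof. It keeps Vong's ladder of hidden states but lets trade end from
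every state. The seller's continuation payoff can then be fixed in advance as a quadratic
function of the state, his effort solves a static problem, and the termination
probabilities have a closed form. No recursive construction, genericity argument, or
perturbation of a limiting solution is needed. Neither are Vong's assumptions of convex
effort costs and concave good-output probabilities.
\end{abstract}

\section{Introduction}

Patience alone does not cure the moral hazard of a seller who serves one-time customers.
When output is a noisy signal of effort, his equilibrium payoff stays bounded below what
he could earn by committing \citep{fl}. \citet[Theorem~1]{vong} shows that a mediator
removes this loss. By telling the seller something that buyers do not learn, the mediator
can sustain any interior feasible and individually rational payoff vector, provided that
the seller is patient enough.

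I give a short, self-contained proof of this theorem. The proof has two tasks. Buyers
must remain willing to trade whatever outputs they have seen, and the seller must be
willing to supply the effort they expect. Vong accomplishes the first task with a ladder
of hidden states, whose transitions and occasional redraws keep buyers' beliefs constant.
That argument is brief, and I reproduce it. Most of his proof concerns the second task,
and this is the part I replace.

In Vong's equilibrium, trade ends on path only after a bad output in the seller's worst
state. Promise keeping in the other states then ties the continuation payoffs to one
another. He computes payoff gaps and efforts together by a nonlinear recursion at a limit
of the parameters, proves that the recursion stops, and discards countably many payoff
targets to make incentives strict. He then perturbs the solution away from the limit and
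treats the worst state separately.

All of these steps disappear if trade may end from \emph{every} state. Each
promise-keeping equation then has its own unknown, the probability of termination in that
state, so I can choose the continuation payoffs first. The only requirement is that the
resulting numbers be probabilities. A quadratic meets this requirement, for a reason that
takes one line to check. The seller's incentives reduce to a single identity that holds
exactly at the given discount factor. Because the identity compares all efforts at once,
the curvature assumptions that Vong places on costs and output probabilities can be
dropped.

\paragraph{Related literature.}
The model and the theorem, under those curvature assumptions, are due to \citet{vong},
and I know of no proof other than his. From it I take the ladder's transition rule, the
redraws, the belief calculation, the final bound on the buyers' payoff, and the use of an
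initial lottery over equilibria. The belief calculation is a discrete-time relative of the
output theorem for queues \citep{burke} and of its proof by reversibility \citep{reich}.

My treatment of the seller adapts two known ideas. The first is the drift-plus-penalty
method of queueing control (e.g., \citealp{neely}), which maximizes current payoff net of
the drift of a quadratic and bounds the maximum by comparison with a fixed randomized
action. The second is to provide incentives through transfers and then finance the
transfers from continuation payoffs \citep{fl}; \citet{htv} do so in games with states,
using relative values and phases of random length. No result from these papers is used
below.

\section{Trade under moral hazard}

The setting is that of \citet{vong}. A seller with discount factor $\delta\in(0,1)$ meets
a new buyer in each period $t=0,1,\dots$. The buyer either rejects ($b=0$), which gives
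both players zero, or selects a trade $b\in\{1,\dots,\overline b\}$. Having seen the
selected trade, the seller privately picks an effort $a\in A:=\{0,\dots,\oa\}$. Here
$\oa,\overline b\ge1$. Output is then good with probability $p_{ab}$ and bad otherwise.
Buyers' actions and outputs are public.

The seller earns $u_{ab}:=w_b-c_{ab}$. The buyer values a good output at $\overline v_b$
and a bad one at $\underline v_b<\overline v_b$, so she expects
$v_{ab}:=p_{ab}\overline v_b+(1-p_{ab})\underline v_b$. For every trade $b$,
\[
0=c_{0b}<\dots<c_{\oa b}<w_b,\qquad
0<p_{0b}<\dots<p_{\oa b}<1,\qquad
v_{0b}<0<v_{\oa b}.
\]
Vong further assumes that $c_{ab}$ is convex and $p_{ab}$ concave in $a$; I do
not.\footnote{He also allows public randomization. The equilibria below ignore it, and
its presence affects none of the conclusions.}

A payoff vector $(U,V):=(1-\delta)\mathbf E\sum_t\delta^t(u_t,v_t)$ lists the discounted
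averages of the seller's and the buyers' realized payoffs $u_t$ and $v_t$. The feasible and
individually rational vectors form the polygon
\[
\F:=\co\Bigl(\{(0,0)\}\cup\bigcup_{b>0}\F_b\Bigr),
\qquad\text{where}\quad
\F_b:=\co\{(u_{ab},v_{ab}):a\in A\}\cap\mathbf R_+^2 .
\]
For $V\in[0,v_{\oa b}]$, let
\[
\phi_b(V):=\max\{U:(U,V)\in\F_b\}
\]
be the most that trade $b$ can give the seller when it gives the buyer $V$. The function
$\phi_b$ is continuous because $\F_b$ is a polytope, and $\phi_b(v_{\oa b})=u_{\oa b}$.

\section{Efficiency with a mediator}

At the start of each period, a mediator sends one private message to the seller and one
to the current buyer. The buyer knows her message and the public history. The seller knows
the public history, all of his own messages, and his past efforts.

\begin{definition}
A \emph{communication device} consists of a finite message set for each side and a rule
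that maps each history of messages, buyer actions, and outputs to a lottery over current
message pairs.
\end{definition}

The device is fixed in advance and commonly known. The solution concept is that of
\citet{gm}, as applied to this game by Vong.

\begin{definition}
A device and a strategy profile form a \emph{strong sequential communication equilibrium}
(SSCE) if there are beliefs such that (i) each player's strategy is optimal at each of
that player's information sets, and (ii) the beliefs are the pointwise limit of those that
Bayes' rule yields, with the device held fixed, along some sequence of completely mixed
profiles converging pointwise to the given one.
\end{definition}

Write $\Sd$ for the set of SSCE payoff vectors.

\begin{theorem}\label{thm}
Each $(U,V)$ in the interior of $\F$ belongs to $\Sd$ for all $\delta$ sufficiently close
to $1$. Moreover, $\Sd\to\F$ in Hausdorff distance as $\delta\to1$.
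\end{theorem}

Here is the idea; the full proof is in the Appendix. Since $\Sd$ is convex and contains
the origin, it is enough to approach targets $(U^*,V^*)$ with $U^*=\phi_b(V^*)$. Such a
target comes from a mixture of efforts with some good-output probability $\pi$. The
mediator keeps a count $n$ of demerits, which it shows only to the seller. Away from the
ends of the ladder, a bad output adds a demerit with probability $\pi$, and a good output
removes one with probability $1-\pi$. With a suitable initial distribution of $n$, buyers
who are told to trade always expect a good output with probability $\pi$.

Think of $n$ demerits as a liability of $\ve n(n-1)/2$, and let the seller maximize his
current payoff net of the expected change in this liability. If he played the target
mixture, the count would rise and fall with the same probability $\pi(1-\pi)$, and the
liability would grow by only $\ve\pi(1-\pi)$ on average. His maximized net payoff
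therefore exceeds $U^*-\ve$. The mediator confiscates the excess, state by state, through
a termination probability of order $1-\delta$, which leaves the seller with an initial
payoff of exactly $U^*-\ve$. Termination occurs only at rare reviews, and a seller who
survives a review receives a freshly drawn count. Survival thus tells buyers nothing about
the current count.

\section{Concluding remarks}

Vong's equilibrium has two features that the theorem does not assert: obedience is strict,
and on-path termination is confined to one state. I seek neither, and giving up the second
is what shortens the proof. The belief calculation still relies on binary output, so the
argument does not settle his question about more general settings.

\appendix
\section{Proof of Theorem \ref{thm}}

I first derive the theorem from the following lemma and then prove the lemma.

\begin{lemma}\label{lem}
Fix a trade $b$, $V^*\in[0,v_{\oa b})$, $U^*:=\phi_b(V^*)$, and $\ve\in(0,U^*)$. For all
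$\delta$ sufficiently close to $1$, some SSCE has payoffs
\[
U=U^*-\ve,\qquad (1-\ve/U^*)V^*\le V\le V^*.
\]
\end{lemma}

The set $\Sd$ contains $(0,0)$, since buyers can always reject and the seller always
choose effort $0$. It is convex, since the mediator can draw one of two equilibria at the
outset and append the result to every message. It also lies in $\F$. Indeed, conditional
on the period-$t$ buyer selecting trade $b$, expected payoffs in that period are an
average of the vectors $(u_{ab},v_{ab})$. Her own is nonnegative because she could have
rejected, so this average is in $\F_b$.

The function $\dist(\cdot,\Sd)$ is convex and $1$-Lipschitz, so
$\mathcal K:=\{x:\lim_{\delta\to1}\dist(x,\Sd)=0\}$ is convex and closed. It contains the
origin and, by Lemma~\ref{lem} and closedness, the whole graph of each $\phi_b$, including
$(u_{\oa b},v_{\oa b})$. Any $(U,V)\in\F_b$ has $u_{\oa b}\le U\le\phi_b(V)$, so it lies on
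the segment joining $(V/v_{\oa b})(u_{\oa b},v_{\oa b})$ to $(\phi_b(V),V)$. Hence
$\F\subseteq\mathcal K$. The Hausdorff distance $e_\delta:=\max_{x\in\F}\dist(x,\Sd)$ is
attained at one of the finitely many vertices of $\F$, so $e_\delta\to0$.

Now let $\F$ contain the closed ball of radius $R>0$ around $x$. If $x\notin\Sd$, there is
a unit vector $\lambda$ with $\lambda\cdot y\le\lambda\cdot x$ for all $y\in\Sd$, and so
$e_\delta\ge\dist(x+R\lambda,\Sd)\ge R$. Thus $x\in\Sd$ whenever $e_\delta<R$, and
Theorem~\ref{thm} follows.

\begin{proof}[Proof of Lemma \ref{lem}]
Drop the subscript $b$ and put $U:=U^*-\ve>0$. Let $\zeta$ be a distribution over $A$ with
$\sum_a\zeta_a(u_a,v_a)=(U^*,V^*)$, and let $\pi:=\sum_a\zeta_ap_a$. Then
$V^*=\pi\overline v+(1-\pi)\underline v$, and $v_0<V^*<v_{\oa}$ gives $p_0<\pi<p_{\oa}$.

\medskip\noindent\textbf{States and efforts.}
The trade states are $n=0,\dots,N$, with $N\ge2$ fixed below. Under the \emph{ladder rule},
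a bad output raises the state by one with probability $\beta_n$, a good output lowers it by
one with probability $\gamma_n$, and otherwise the state stays put, where
\[
(\beta_n,\gamma_n):=
\begin{cases}
\bigl((\pi-p_0)/(1-p_0),\ 0\bigr), & n=0,\\
(\pi,\ 1-\pi), & 0<n<N,\\
\bigl(0,\ 1-\pi/p_{\oa}\bigr), & n=N.
\end{cases}
\]
Let $L_n:=\ve n(n-1)/2$. Under this rule, effort $a$ in state $n$ changes $L$ in
expectation by
\[
d_n(a):=\ve\bigl[(1-p_a)\beta_n\,n-p_a\gamma_n\,(n-1)\bigr].
\]
Let $a_n$ be any maximizer of $u_a-d_n(a)$ over $A$, and let
$s_n:=u_{a_n}-d_n(a_n)-U$. The average $\sum_a\zeta_ad_n(a)$ equals $\ve\pi(1-\pi)$ for
$0<n<N$, and it is at most zero for $n\in\{0,N\}$. A maximum is at least an average, so
\begin{equation}\label{eq:slack}
s_n\ge U^*-\ve\pi(1-\pi)-U>0\qquad\text{for every }n.
\end{equation}
Since $d_0\equiv0$, we have $a_0=0$. In state $N$ the maximand is
$u_a+\ve(N-1)(1-\pi/p_{\oa})p_a$; fix $N$ so large that $a_N=\oa$.

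\medskip\noindent\textbf{Distribution of the state.}
Under effort $a_n$, the ladder rule raises the state with probability
$r_n:=(1-p_{a_n})\beta_n$ and lowers it with probability $f_n:=p_{a_n}\gamma_n$. Because
$a_0=0$ and $a_N=\oa$, in every state
\[
r_n-f_n=\pi-p_{a_n}.
\]
For $n<N$, both $r_n$ and $f_{n+1}$ are positive, so the equations
$\rho_nr_n=\rho_{n+1}f_{n+1}$ define a distribution $\rho$ over the trade states. Draw the
state from $\rho$, let the seller exert the effort assigned to it, and apply the ladder
rule. Reading out-of-range terms as zero,
\begin{equation}\label{eq:filter}
\begin{aligned}
\Pr(\text{good, new state }n)
&=\rho_n(p_{a_n}-f_n)+\rho_{n+1}f_{n+1}\\
&=\rho_n(p_{a_n}-f_n+r_n)=\pi\rho_n,\\
\Pr(\text{bad, new state }n)
&=\rho_n(1-p_{a_n}-r_n)+\rho_{n-1}r_{n-1}\\
&=\rho_n(1-p_{a_n}-r_n+f_n)=(1-\pi)\rho_n.
\end{aligned}
\end{equation}
So output is good with probability $\pi$, and given either output the new state has
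distribution $\rho$. Let $g_n:=L_n-\sum_m\rho_mL_m$. Nothing so far depends on $\delta$.

\medskip\noindent\textbf{The device.}
Set
\begin{equation}\label{eq:eta}
\xi:=\sqrt{1-\delta},\qquad
k:=\frac1{\delta(1-\xi)},\qquad
\eta_n:=\frac{1-\delta}{\delta U}\bigl[s_n+(k-1)g_n\bigr].
\end{equation}
As $\delta\to1$, we have $k\to1$ and hence $\eta_n/(1-\delta)\to s_n/U$, which is positive
by \eqref{eq:slack}. Therefore $0<\eta_n<\xi$ for all $n$ once $\delta$ is close enough to
$1$. Fix any such $\delta$.

The device adds an absorbing no-trade state and draws the initial state from $\rho$. Its
message to the seller is the current state. It tells the buyer to select $b$ in every trade
state and to reject in the no-trade state. After trade $b$ in trade state $n$, it chooses
among three options, independently of the output:
\begin{itemize}\itemsep0pt
\item with probability $1-\xi$, it applies the ladder rule;
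\item with probability $\xi-\eta_n$, it draws a fresh state from $\rho$;
\item with probability $\eta_n$, it moves to the no-trade state.
\end{itemize}
Any other buyer action leads to the no-trade state. The strategies are as follows. Buyers
do as they are told. The seller exerts $a_n$ if the state is $n$ and the buyer selects $b$,
and exerts $0$ in all other cases.

\medskip\noindent\textbf{The seller's incentives.}
In the no-trade state, or after a buyer deviates, the seller's future payoff is zero
whatever he does, so effort $0$ is optimal. Otherwise, whatever his private history, he
faces a finite discounted Markov decision problem whose state he observes. I claim that its
value in state $n$ is
\[
U_n:=U-(1-\delta)kg_n .
\]
Note that $\sum_n\rho_nU_n=U$. With these continuation values, effort $a$ in state $n$
yields
\begin{align*}
&(1-\delta)u_a+\delta(1-\xi)\bigl[U-(1-\delta)k\bigl(g_n+d_n(a)\bigr)\bigr]
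 +\delta(\xi-\eta_n)U\\
&\qquad=(1-\delta)\bigl[u_a-d_n(a)-g_n\bigr]+\delta U-\delta\eta_nU\\
&\qquad=U_n+(1-\delta)\bigl[u_a-d_n(a)-U-s_n\bigr],
\end{align*}
where the two equalities use the definitions of $k$ and $\eta_n$ in \eqref{eq:eta}. By the
definition of $s_n$, the last bracket is at most zero and vanishes at $a=a_n$. So $(U_n)$
solves the Bellman equation, the seller's strategy is optimal after every history, and his
initial payoff is $U$.

\medskip\noindent\textbf{The buyers' incentives.}
A buyer who is told to reject knows that any trade would meet effort $0$, so she rejects.
A buyer can be told to select $b$ only if all earlier buyers selected $b$. Every such
information set is on path, because each output has positive probability and $\xi<1$. Her
belief about the state is $\rho$, by induction on $t$. This is true at $t=0$. If it is true
at $t$, then trade continues either through the ladder rule or through a fresh draw. Given
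the output, the next state has distribution $\rho$ in the first case by \eqref{eq:filter},
and in the second by construction. She therefore expects a good output with probability
$\pi$, and $b$ gives her $V^*\ge0$. Rejection gives her zero, and any other trade meets
effort $0$ and gives her less than zero.

\medskip\noindent\textbf{Consistency.}
Let each player choose uniformly at random with probability $1/j$ at every information set,
and follow the above strategy otherwise. There are countably many information sets, each
containing finitely many histories, so the induced beliefs converge pointwise along a
subsequence as $j\to\infty$. The limit obeys Bayes' rule on path. Off path, the arguments
above use only what a player's current message reveals about the state. The device and the
strategies thus form an SSCE.

\medskip\noindent\textbf{Payoffs.}
Conditional on trade in any period, the state has distribution $\rho$, so expected payoffs
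are $(\widehat u,V^*)$ with $\widehat u:=\sum_n\rho_nu_{a_n}$. This vector lies in $\F_b$,
so $\widehat u\le\phi_b(V^*)=U^*$. Hence $(U,V)=\theta(\widehat u,V^*)$, where
$\theta:=(1-\delta)\sum_t\delta^t\Pr(\text{trade at }t)$ satisfies
\[
1\ge\theta=U/\widehat u\ge1-\ve/U^*.\qedhere
\]
\end{proof}

\end{document}
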